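\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\law}{\overset{\textit{law}}{\Rightarrow}}
\theoremstyle{definition}
\newtheorem{thm}{{\it Theorem}}[section]
\newtheorem{Lemma}{{\it Lemma}}[section]
\newtheorem{rem}{{\it Remark}}[section]

\title{Asymptotic properties of the MLE for arbitrary autoregressive coefficients under arbitrary stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Likelihood Estimator (MLE) of the coefficients of an autoregression of order $p$ driven by a stationary Gaussian noise with known positive definite covariance. The roots may be stable, unit or explosive, and the noise need not be regular. The MLE is always strongly consistent, and it satisfies a $\sqrt N$ deviation bound which is uniform over all noises. We give a necessary and sufficient condition for its Gaussian limit to be the same as under white noise. Every regular noise satisfies this condition, and the law and the moments then converge uniformly on compact subsets of $\R^p$. An example shows that the limit can be non-Gaussian when the condition fails.
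\end{abstract}

\section{Statement of the problem}
\subsection{Introduction}

For an AR($p$) process driven by Gaussian white noise, the MLE is the least squares estimator. It is strongly consistent wherever the characteristic roots lie \cite{LW83}, and its limit laws have been studied for stable, explosive and unit roots \cite{MW,And,CW}. When stable and unit roots coexist, the error multiplied by $\sqrt N$ has a singular Gaussian limit \cite{CW,SSW}. Under dependent noise, least squares is in general inconsistent as soon as there is a stable root. We refer to \cite{Bou} for long memory noise and to \cite{Blu} for recent work on the explosive case.

Brouste, Cai and Kleptsyna \cite{BCK} considered the exact MLE under a \emph{regular} stationary Gaussian noise. Their main theorem assumes that \emph{all roots are stable}. It gives consistency, convergence of moments, and asymptotic normality with the white noise covariance. For $p=1$ they also obtain strong consistency on $\R$ and uniformity on compact subsets of $(-1,1)$. Soltane \cite{Sol} proved strong consistency, a law of the iterated logarithm and local asymptotic normality for any $p$. He also assumes stability, together with a rate $\beta_n^2=O(n^{-a})$, $a>1$, for the partial correlations of the noise, and he proposes the removal of this rate as a problem. The recent likelihood theories \cite{CM,TYZ} cover general parametrizations, for stationary observations and under conditions on the spectral density.

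Here both stability and regularity are removed, for every $p$. Neither is needed for strong consistency or for the rate $\sqrt N$. For the limit law we find the exact condition which replaces them.

\subsection{Statement of the problem}

We observe $X^{(N)}=(X_1,\dots,X_N)$, where
\begin{equation}\label{model}
X_n=\sum_{i=1}^p\vartheta_iX_{n-i}+\xi_n\quad(n\ge1),\qquad X_n=0\quad(n\le0),
\end{equation}
and $\vartheta\in\R^p$ is unknown. Throughout, a \emph{noise} is a centered stationary Gaussian sequence $(\xi_n)_{n\in\mathbb Z}$ with known covariance $\rho$, $\rho(0)=1$, whose matrices $\Gamma_n=(\rho(i-j))_{i,j\le n}$ are positive definite. This is just what is needed for $X^{(N)}$ to have a density $\mathcal L(\vartheta,X^{(N)})$, and it means that the spectral measure has infinite support. A noise is \emph{regular} if it has a spectral density whose logarithm is integrable. The MLE $\hat\vartheta_N$ maximizes $\mathcal L$ over $\R^p$, and we put
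\[
U_N=\sqrt N(\hat\vartheta_N-\vartheta).
\]

As in \cite{BCK}, the error is expressed through a martingale and its bracket. The usual martingale bound \cite{LW82} involves the logarithm of the largest eigenvalue of the bracket, which can grow arbitrarily fast in our setting. The main step is therefore a bound on the likelihood ratio statistic which does not depend on $N$, on $\vartheta$ or on the noise. The limit theorems then follow from a perturbed Lyapunov recursion for the bracket.

The results and two illustrations are in Section~\ref{results}. Section~\ref{prelim} rewrites the model in terms of polynomials, Section~\ref{aux} contains the lemmas, and Section~\ref{proofs} derives the theorems.

\section{Results and illustrations}\label{results}
\subsection{Results}

\begin{thm}\label{T1}
Let $p\ge1$. There are $C,c>0$, depending only on $p$, such that for every noise, every $\vartheta\in\R^p$, every $N>2p$ and $0<t\le\sqrt N$,
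\begin{equation}\label{dev}
\Pro_\vartheta\big\{\|U_N\|>(1+\|\vartheta\|)\,t\big\}\le C\exp\big(-c\,t^{1/(2p+2)}\big).
\end{equation}
In particular, $\hat\vartheta_N\to\vartheta$ a.s. Moreover, for $q>0$ and a compact set $\mathbb K\subset\R^p$, the quantity $\limsup_{N}\sup_{\vartheta\in\mathbb K}\Es_\vartheta\|U_N\|^q$ is bounded by a finite constant depending only on $p$, $q$ and $\mathbb K$.
\end{thm}

To describe the limit, let $A$ be the companion matrix with first row $\vartheta^*$ and ones below the diagonal, and let $b=(1,0,\dots,0)^*$. The star denotes transposition. Factor the characteristic polynomial as
\[
\chi(z)=z^p-\sum_{i=1}^p\vartheta_iz^{p-i}=\chi_s(z)\chi_u(z),
\]
where the monic polynomial $\chi_s$, of degree $p_s$, carries the \emph{stable} roots $|\lambda|<1$, and $\chi_u$ carries the roots $|\lambda|\ge1$. Let $(A_s,b_s)$ and $(A_u,b_u)$ be the companion pairs of the two factors. We identify $\alpha\in\R^m$ with the polynomial $\sum_i\alpha_iz^{m-i}$ and denote by $F:\R^{p_s}\to\R^p$ multiplication by $\chi_u$. Put
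\[
\Sigma(\vartheta)=F\,\I_s^{-1}F^*,\qquad\text{where}\quad \I_s=A_s\I_sA_s^*+b_sb_s^*,
\]
and $\Sigma(\vartheta)=0$ if $p_s=0$. If all roots are stable, $\Sigma(\vartheta)$ is the covariance $\I^{-1}(\vartheta)$ of \cite{BCK}.

The noise enters through its prediction errors. For $n\ge0$ write
\[
\sigma_{n+1}\varepsilon_{n+1}=\xi_{n+1}-\Es(\xi_{n+1}\mid\xi_1,\dots,\xi_n)=\sum_{j=0}^n\pi_{n,j}\,\xi_{n+1-j},
\]
with $\sigma_n>0$ and i.i.d. standard Gaussian $\varepsilon_n$. The partial correlations are $\beta_n=-\pi_{n,n}$, $n\ge1$, and we set
\[
\psi_n(z)=\frac1{\sigma_{n+1}}\sum_{j=0}^n\pi_{n,j}z^j .
\]

\begin{thm}\label{T2}
For every noise and every $\vartheta\in\R^p$, the convergence
\begin{equation}\label{clt}
U_N\law\mathcal N(0,\Sigma(\vartheta))
\end{equation}
holds if and only if
\begin{equation}\label{cond}
\|\psi_n(A_s)\|=o(\sqrt n),
\end{equation}
that is, $\psi_n^{(j)}(\lambda)=o(\sqrt n)$ for each stable root $\lambda$ and each $j\ge0$ smaller than its multiplicity. In this case all moments converge as well.
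\end{thm}

Below, $\mathcal Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of the noise.

\begin{thm}\label{T3}
Let the noise be regular or, more generally, let $\ln\sigma_n=o(\ln n)$. Then \eqref{cond} holds for all $\vartheta\in\R^p$. For every compact set $\mathbb K\subset\R^p$ and every continuous function $f$ of polynomial growth,
\[
\lim_{N\to\infty}\sup_{\vartheta\in\mathbb K}\big|\Es_\vartheta f(U_N)-\Es f(\Sigma(\vartheta)^{1/2}\mathcal Z)\big|=0 .
\]
\end{thm}

\begin{rem}
Theorems \ref{T1} and \ref{T3} contain both theorems of \cite{BCK}. The roots may have any multiplicities, and they may cross the unit circle as $\vartheta$ ranges over $\mathbb K$.
\end{rem}

\begin{rem}
For a regular noise, $p=2$ and $\vartheta=(\lambda,0)^*$ with $|\lambda|\ge1$, the limit of $U_N$ is $(1,-\lambda)^*\mathcal Z$. So neither $\sqrt N$ nor the factor $1+\|\vartheta\|$ in \eqref{dev} can be improved in general. We do not claim that the exponent $1/(2p+2)$ is optimal, and we do not study the faster rates in the directions where $\Sigma(\vartheta)$ vanishes.
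\end{rem}

\subsection{Illustrations}\label{illus}

\paragraph{ARMA and fractional Gaussian noises.} These noises are regular, so Theorem~\ref{T3} applies. For $p=1$ the limit is $\mathcal N(0,\max(1-\vartheta^2,0))$, uniformly on bounded intervals.

\paragraph{A noise with a phase transition.} Let $\nu>0$ and take the noise with partial correlations $\beta_n=\sqrt{\nu/(n+\nu)}$. We show in Section~\ref{example} that \eqref{clt} holds exactly when every stable root satisfies
\begin{equation}\label{horo}
\nu\,(1-|\lambda|^2)<|1-\lambda|^2 .
\end{equation}
For $p=\nu=1$, three regimes occur inside the stability interval:
\begin{equation}\label{three}
U_N\law\begin{cases}\sqrt{1-\vartheta^2}\,\mathcal Z,&-1<\vartheta<0,\\ \mathcal Z/\sqrt{1+\xi_0^2},&\vartheta=0,\\ 0,&0<\vartheta<1.\end{cases}
\end{equation}

\section{Preliminaries}\label{prelim}
\subsection{Stationary Gaussian sequences}

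For a polynomial $P=\sum P_jz^j$ put $\xi(P)=\sum P_j\xi_{j+1}$ and $\|P\|^2=\Es|\xi(P)|^2$. Let $\mathcal P_N$ be the space of complex polynomials of degree less than $N$, with this norm. Multiplication by $z$ and reversal of the coefficients are isometries. The polynomials $\varphi_n(z)=z^n\psi_n(1/z)$ satisfy $\xi(\varphi_n)=\varepsilon_{n+1}$, so they are the orthonormal polynomials of the spectral measure. By reversal, the polynomials $z^j\psi_{n-j}$, $0\le j\le n$, are orthonormal. In particular,
\begin{equation}\label{basis}
\psi_n,\ z\varphi_0,\dots,z\varphi_{n-1}\quad\text{is an orthonormal basis of }\mathcal P_{n+1}.
\end{equation}

We use the following classical facts \cite[Chapters 1 and 2]{Sim}. The Szeg\H o (Levinson--Durbin) recursion can be written as
\begin{equation}\label{szego}
\varphi_n+\beta_n\psi_n=\sqrt{1-\beta_n^2}\;z\varphi_{n-1},\qquad \psi_n+\beta_n\varphi_n=\sqrt{1-\beta_n^2}\;\psi_{n-1},
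\end{equation}
and $\psi_n(0)^{-2}=\sigma_{n+1}^2=\prod_{j\le n}(1-\beta_j^2)$. The polynomial $\psi_n$ has no zero in the closed unit disc, and $|\psi_n|^{-2}$ has mean $1$ on the unit circle. A regular noise has $\inf_n\sigma_n>0$. Every sequence in $(-1,1)$ is the partial correlation sequence of a noise.

We also need Szeg\H o quadrature \cite{JNT}. For each $N$ there are distinct \emph{nodes} $z_1,\dots,z_N$ on the unit circle and weights $w_k>0$ such that
\begin{equation}\label{quad}
\|P\|^2=\sum_{k=1}^Nw_k|P(z_k)|^2,\qquad P\in\mathcal P_N.
\end{equation}
To see this, extend multiplication by $z$ from $\mathcal P_{N-1}$ to a unitary operator on $\mathcal P_N$, and take the spectral measure of the cyclic vector $1$.

\subsection{Model transformation}

The vector $Y_n=(X_n,\dots,X_{n-p+1})^*$ satisfies $Y_n=AY_{n-1}+b\xi_n$ and $Y_0=0$. With $Y(P)=\sum P_jY_j$, equation \eqref{model} gives
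\begin{equation}\label{shift}
Y(zP)=AY(P)+b\,\xi(P),\qquad Y(\chi P)=\big(\xi(z^{p-1}P),\dots,\xi(P)\big)^*.
\end{equation}
Since $(z-A)^{-1}b=(z^{p-1},\dots,1)^*/\chi(z)$, a vector $\alpha\in\R^p$ with polynomial $a$ defines the rational function
\begin{equation}\label{g}
g(z)=\frac{a(z)}{\chi(z)}=\sum_{j\ge0}\alpha^*A^jb\;z^{-j-1}\qquad(|z|\text{ large}).
\end{equation}

Let $G:\R^{p-p_s}\to\R^p$ be multiplication by $\chi_s$. The two factors of $\chi$ are coprime, so $\R^p=\operatorname{ran}F\oplus\operatorname{ran}G$, and we write $U_N=FU_N^s+GU_N^u$. By \eqref{g}, $F^*A^jb=A_s^jb_s$ for all $j$. Hence $F^*A=A_sF^*$, and $Y^s=F^*Y$ is the state vector of the autoregression with polynomial $\chi_s$ and noise $\xi$. Likewise $G^*A=A_uG^*$, and $Y^u=G^*Y$ corresponds to $\chi_u$.

Put $\tilde Y_n=\sum_{j\ge0}A_s^jb_s\xi_{n-j}$. Then $Y^s_n=\tilde Y_n-A_s^n\tilde Y_0$, so
\begin{equation}\label{stat}
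Y^s(P)=\tilde Y(P)-P(A_s)\tilde Y_0,\qquad \big(\Es\|\tilde Y(P)\|^2\big)^{1/2}\le\|P\|\sum_{j\ge0}\|A_s^j\|.
\end{equation}

\subsection{Maximum Likelihood Estimator}

Up to an additive constant, $-2\ln\mathcal L(\vartheta+u,X^{(N)})=\sum_{n<N}(\varepsilon_{n+1}-u^*Y(\varphi_n))^2$. This gives the representation of \cite{BCK},
\[
\hat\vartheta_N-\vartheta=V_N^{-1}M_N,\qquad M_N=\sum_{n<N}Y(\varphi_n)\varepsilon_{n+1},\qquad V_N=\sum_{n<N}Y(\varphi_n)Y(\varphi_n)^*.
\]
Here $M$ is a martingale for $\mathcal F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n)$, with bracket $V$. For $N>p$ the matrix $V_N$ is a.s. invertible, because $Y_1,\dots,Y_p$ are linearly independent when $\xi_1\ne0$. The likelihood ratio statistic is
\[
\Lambda_N=\sup_{u\in\R^p}(2u^*M_N-u^*V_Nu)=\frac1NU_N^*V_NU_N .
\]
With $S_N=\sum_{n\le N}\varepsilon_n^2$ we have $\Lambda_N\le S_N$, and
\begin{equation}\label{CS}
\sqrt{\Lambda_N}=\sup_{\alpha^*V_N\alpha\le1}|\alpha^*M_N|,\qquad |\alpha^*Y(P)|^2\le\|P\|^2\,\alpha^*V_N\alpha\quad(P\in\mathcal P_N).
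\end{equation}

We now pass to the basis given by \eqref{quad}. Let $\ell_k$ be the Lagrange polynomials of the nodes and, for $\alpha\in\R^p$, put
\[
\zeta_k=\xi(\ell_k)/\sqrt{w_k},\qquad x_k=\alpha^*Y(\ell_k)/\sqrt{w_k}.
\]
The polynomials $\ell_k/\sqrt{w_k}$ are orthonormal. So $\zeta$ is the image of $(\varepsilon_1,\dots,\varepsilon_N)$ under a deterministic unitary matrix, and
\[
\|x\|^2=\alpha^*V_N\alpha,\qquad\sum_kx_k\bar\zeta_k=\alpha^*M_N.
\]
For $y\in\mathbb C^N$ let $\eta_y(z)=\sum_k\sqrt{w_k}\,y_k/(z-z_k)$, and let $\Phi(z)=\prod_k(z-z_k)$. For $j<N$ we have $z^j=\sum_kz_k^j\ell_k$, so the coefficients of $z^{-j-1}$ in $\eta_\zeta$ and $\eta_x$ are $\xi_{j+1}$ and $\alpha^*Y_j$. By \eqref{g}, $g\eta_\zeta-\eta_x=O(z^{-N-1})$ at infinity. Therefore
\begin{equation}\label{key}
g\,\eta_\zeta-\eta_x=\frac r{\chi\Phi}\qquad\text{for a polynomial $r$ with }\deg r<p .
\end{equation}
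Suppose that no node is a root of $\chi$. Taking residues at the nodes in \eqref{key}, we get
\begin{equation}\label{H}
\big(x_k-g(z_k)\zeta_k\big)_{k\le N}\in\mathcal H:=\Big\{\Big(\frac{P(z_k)}{\sqrt{w_k}\,\chi(z_k)\Phi'(z_k)}\Big)_{k\le N}:\ \deg P<p\Big\}.
\end{equation}
The space $\mathcal H$ is deterministic, does not depend on $\alpha$, and has dimension at most $p$.

\section{Auxiliary results}\label{aux}

In Lemmas \ref{L1}--\ref{L5}, the letters $C,c$ denote positive constants which depend only on $p$. In Lemmas \ref{L1}--\ref{L3} we assume that no node is a root of $\chi$, that $K$ is a real number larger than a suitable constant depending on $p$, and that
\[
L=K^{2p+2},\qquad N>L^2.
\]
The objects $a,g,x,r$ are always those attached to $\alpha$.

The first lemma is a case of the reweighting theorem of Cohen et al. \cite[Theorem 2]{Coh}. We include a short proof.

\begin{Lemma}\label{L1}
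There are deterministic $\kappa_1,\dots,\kappa_N\in(0,1]$ such that the set $J=\{k:\kappa_k<1\}$ has at most $pK$ elements and, for all $\alpha$ and $k$,
\[
\kappa_k|g(z_k)|^2\le\frac1K|\alpha|_\kappa^2,\qquad\text{where }\ |\alpha|_\kappa^2=\sum_l\kappa_l|g(z_l)|^2 .
\]
\end{Lemma}

\begin{proof}
Any $p$ of the vectors $u_k=(z_k-A)^{-1}b$ are linearly independent. Put $T=\sum\kappa_ku_k\bar u_k^*$ and minimize $\ln\det T-K^{-1}\sum\ln\kappa_k$ over $(0,1]^N$. By the Cauchy--Binet formula, $\det T$ is at least a positive multiple of the product of the $p$ largest $\kappa_k$, hence of $\prod_k\kappa_k^{p/N}$. As $p/N<1/K$, the minimum is attained.

The derivative with respect to $\ln\kappa_k$ is $t_k-1/K$, where $t_k=\kappa_k\bar u_k^*T^{-1}u_k$. At the minimum, $t_k\le1/K$ for all $k$, with equality on $J$. Since $\sum t_k=p$, we get $|J|\le pK$. Finally $g(z_k)=\alpha^*u_k$, so $\kappa_k|g(z_k)|^2\le t_k|\alpha|_\kappa^2$ by the Cauchy--Schwarz inequality.
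\end{proof}

Put
\[
\Psi(z)=\prod_{k\notin J}(z-z_k),\qquad\tau(\alpha)=\sum_{k\notin J}g(z_k).
\]
The next lemma reduces the study of $M_N$ to that of the deterministic linear form $\tau$.

\begin{Lemma}\label{L2}
With probability at least $1-Ce^{-cK}$, every $\alpha$ with $\|x\|\le1$ satisfies
\[
\max_{k\notin J}|g(z_k)|\le1,\qquad|\alpha^*M_N-\tau(\alpha)|\le8K.
\]
\end{Lemma}

\begin{proof}
Let $D_\alpha=\operatorname{diag}(\sqrt{\kappa_k}\,g(z_k))$. Its Hilbert--Schmidt norm is $|\alpha|_\kappa$ and its operator norm is at most $|\alpha|_\kappa/\sqrt K$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on $\operatorname{diag}(\sqrt{\kappa_k})\mathcal H$ and $\mathbf 1_{J^c}\mathcal H$. Then $\Es\|D_\alpha\zeta\|^2=|\alpha|_\kappa^2$ and $\Es\|\Pi D_\alpha\zeta\|^2\le p|\alpha|_\kappa^2/K$.

For a standard Gaussian vector $\varepsilon$ and a complex matrix $B$, the Hanson--Wright inequality \cite{RV} states that
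\[
\Pro\{|\varepsilon^*B\varepsilon-\operatorname{tr}B|>t\}\le4\exp\big(-c\min(t^2/\|B\|_{HS}^2,\ t/\|B\|)\big).
\]
We apply it to the coefficients of the forms below, in a $|\cdot|_\kappa$-orthonormal basis of $\R^p$. With probability at least $1-Ce^{-cK}$ we obtain, for all $\alpha$,
\begin{gather*}
\big|\|D_\alpha\zeta\|^2-|\alpha|_\kappa^2\big|\le\tfrac14|\alpha|_\kappa^2,\qquad\|\Pi D_\alpha\zeta\|^2\le\tfrac14|\alpha|_\kappa^2,\\
\Big|\sum_{k\notin J}g(z_k)(|\zeta_k|^2-1)\Big|\le K|\alpha|_\kappa,\qquad\|\mathbf 1_J\zeta\|\le K,\qquad\|\Pi'\zeta\|\le K.
\end{gather*}
By \eqref{H}, $\|x\|\ge\|(\mathrm{Id}-\Pi)D_\alpha\zeta\|\ge|\alpha|_\kappa/2$. If $\|x\|\le1$, it follows that $|\alpha|_\kappa\le2$, and so $|g(z_k)|\le2/\sqrt K\le1$ for $k\notin J$. Next,
\[
\alpha^*M_N-\tau(\alpha)=\sum_{k\in J}x_k\bar\zeta_k+\sum_{k\notin J}(x_k-g(z_k)\zeta_k)\bar\zeta_k+\sum_{k\notin J}g(z_k)(|\zeta_k|^2-1).
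\]
The second sum pairs $\zeta$ with a vector of $\mathbf 1_{J^c}\mathcal H$ of norm at most $\|x\|+\|D_\alpha\zeta\|\le5$. The three sums are thus bounded by $K$, $5K$ and $2K$.
\end{proof}

To bound $\tau$ we attach a deterministic scale to each root $\lambda$ of $\chi$. Let $dm$ be the area measure and let $D(z,R)$ denote an open disc. The function
\[
\operatorname{osc}_\lambda(R)=\min_{t\in\R}\int_{D(0,1)}\big|\ln|\Psi(\lambda+Rz)|-t\big|\,dm(z)
\]
is continuous, and it tends to $0$ as $R\to0$ because $\Psi(\lambda)\ne0$. As $R\to\infty$ it tends to a positive absolute constant times $\deg\Psi$, and $\deg\Psi\ge L^2-pK$. We can therefore fix $d_\lambda>0$ with
\begin{equation}\label{scale}
\operatorname{osc}_\lambda(d_\lambda)=L .
\end{equation}
The following lemma is the central estimate. It says that $g$ cannot have a strong pole at this scale.

\begin{Lemma}\label{L3}
There is $C_0=C_0(p)$ such that, for each root $\lambda$, the following holds with probability at least $1-Ce^{-K}$. For every $\alpha$ with $\|x\|\le1$ and $\max_{k\notin J}|g(z_k)|\le1$, there is $R\in(0,d_\lambda/4]$ with
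\[
\max_{|z-\lambda|=R}|g(z)|\le C_0\,d_\lambda/R .
\]
\end{Lemma}

\begin{proof}
An affine change of variable preserves the form of \eqref{key}, and we shall not use the position of the nodes. So we may take $\lambda=0$ and $d_\lambda=1$. We repeatedly use the inequality
\begin{equation}\label{elem}
|z-\omega|\le\Big(1+\frac{|z-z'|}{|z'-\omega|}\Big)|z'-\omega|
\end{equation}
to compare the values of a polynomial at two points.

\emph{Step 1: the event.} Put
\[
f_k(z)=\frac{\sqrt{w_k}}{z-z_k}\prod_{j\in J}(z-z_j),\qquad f_y=\sum_ky_kf_k,\qquad s=\Big(\sum_k|f_k|^2\Big)^{1/2}.
\]
Then $\Es|f_\zeta|^2=s^2$ and $|f_x|\le\|x\|\,s$, and \eqref{key} becomes
\begin{equation}\label{key2}
f_\zeta-\frac{f_x}g=\frac r{a\Psi}.
\end{equation}
Let $\delta=e^{-2K}$. Fix points $v_1,\dots,v_{2p}$ which are not nodes, lie at distance at least $\delta$ from the $z_j$ with $j\in J$, and satisfy $-K-2l\le\ln|v_l|\le-K-2l+1$. They exist because these annuli have area at least $ce^{-2K}$, while the excluded area is at most $\pi pK\delta^2$.

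Let $\mathcal O$ be the set of points of $D(0,20)$ at distance more than $\delta$ from the zeros of $\Psi$. By \eqref{elem}, $|f_k(z)|\le(1+40/\delta)^{pK+1}|f_k(v_l)|$ on $\mathcal O$, so $s\le e^{CK^2}s(v_l)$ there. Apply Markov's inequality to $\int_{\mathcal O}|f_\zeta|^2dm$, and then the sub-mean value inequality. Note also that the real or the imaginary part of $f_\zeta(v_l)$ is Gaussian with variance at least $s(v_l)^2/2$. We find that, with probability at least $1-Ce^{-K}$, for all $l$,
\begin{equation}\label{event}
|f_\zeta(v_l)|\ge e^{-K}s(v_l),\qquad|f_\zeta(z)|+s(z)\le e^{CK^2}s(v_l)\quad\text{if }D(z,\delta)\subset\mathcal O.
\end{equation}
This event does not involve $\alpha$, and the rest of the proof is deterministic. Suppose that some $\alpha$ as in the statement satisfies
\begin{equation}\label{contra}
\max_{|z|=R}|g|>C_0/R\qquad\text{for all }0<R\le1/4 .
\end{equation}
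We shall contradict \eqref{scale}.

\emph{Step 2: a region where $\Psi$ has no zeros.} Let $0<R\le19$. Some circle centered at $0$, of radius between $R/200$ and $R/100$, stays at distance at least $cR$ from the roots of $\chi$. On it, $|\chi|\ge c\sup_{D(0,R)}|\chi|$ by \eqref{elem}. So \eqref{contra} gives
\[
\sup_{D(0,R)}|a|\ge\frac{cC_0}R\sup_{D(0,R)}|\chi| .
\]
Let $\omega_1,\omega_2,\dots$ be the zeros of $a$ and, if $r\not\equiv0$, those of $r$. There are at most $2p-2$ of them. Put $\epsilon=1/(1000p)$. If $0<|z|\le19$ and $|z-\omega_i|\ge\epsilon|z|$ for all $i$, then $|a(z)|\ge c\sup_{D(0,|z|)}|a|$ by \eqref{elem}. We fix $C_0$ so large that at all such points
\begin{equation}\label{glarge}
|g(z)|\ge20/|z|>1 .
\end{equation}
By the hypothesis on $\alpha$, none of these points is a zero of $\Psi$. Let
\[
\Omega=\{z:\ e^{-K-4p-1}<|z|<15,\ \ |z-\omega_i|>2\epsilon|z|\text{ for all }i\}.
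\]
For large $K$ and $z\in\Omega$, the whole disc $D(z,2\delta)$ consists of such points. Hence $D(z,\delta)\subset\mathcal O$, and $z$ is at distance at least $\delta$ from every $\omega_i$.

Call $y\in\R$ \emph{good} if $|y-\ln|\omega_i||\ge10\epsilon$ for all $\omega_i\ne0$. The other values of $y$ form at most $2p-2$ intervals, of total length at most $0.04$. The numbers $\ln|v_l|$ are at least $1$ apart, so $y_0=\ln|v|$ is good for some $v\in\{v_1,\dots,v_{2p}\}$. Choose also a ray from $0$ making an angle of at least $10\epsilon$ with every $\omega_i\ne0$. Suppose that $y_0\le\ln|z|\le2.5$, and that either $\ln|z|$ is good or $z$ is on the ray. Then $|z-\omega_i|\ge9\epsilon|z|$ for all $i$, and so
\begin{equation}\label{room}
D(z,\epsilon|z|)\subset\Omega .
\end{equation}

\emph{Step 3: a lower bound for $\Psi$.} By \eqref{glarge}, $|g(v)|\ge2e^K$. So by \eqref{event} the left side of \eqref{key2} has modulus at least $e^{-K}s(v)/2$ at $v$, and in particular $r\not\equiv0$. On $\Omega$ its modulus is at most $e^{CK^2}s(v)$. For $z\in\Omega$, both $|a(z)/a(v)|$ and $|r(v)/r(z)|$ are at most $(1+40/\delta)^p$. Therefore \eqref{key2} gives $|\Psi|>e^{-C_1K^2}|\Psi(v)|$ on $\Omega$, with $C_1=C_1(p)$. The function
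\[
h=\ln|\Psi/\Psi(v)|+C_1K^2
\]
is subharmonic on $\mathbb C$, is positive and harmonic on $\Omega$, and has $h(v)=C_1K^2$.

\emph{Step 4: an upper bound for $\Psi$.} Let $H(y)$ be the mean of $h$ on the circle $|z|=e^y$. By Jensen's formula, $H$ is convex and nondecreasing, and it is affine on every interval of good points in $[y_0,2.5]$.

Let $y,y'\in[y_0,2.5]$ be good, with $|y-y'|\le2$. The two circles are joined by the ray. By \eqref{room} and Harnack's inequality, all values of $h$ on these circles are within a factor $C$ of each other. In particular $0<H(y_0)\le CK^2$. Every interval of length $0.1$ contains a good point, so monotonicity also gives
\[
H(y+1)\le CH(y),\qquad y_0\le y\le1 .
\]
Thus $H$ grows by a factor at most $C$ across any subinterval of $[y_0,1]$ of length at most $1$. Across a longer interval $[y,y']\subset[y_0,1]$ of good points,
\[
H(y')=H(y)+(y'-y)\big(H(y+1)-H(y)\big)\le CK\,H(y).
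\]
Now $[y_0,1]$ consists of at most $2p-1$ intervals of good points and at most $2p-2$ short intervals. Hence $H(1)\le CK^{2p+1}$.

On a circle with good $y\in[0,1]$ we have $h\le CH(1)$. By the maximum principle, the same bound holds in $D(0,1)$. Convexity and $H(0)>0$ give $H(y)\ge-|y|H(1)$ for $y\le0$, so $\int_{D(0,1)}h\,dm\ge-CH(1)$. Since $|h|=2h^+-h$,
\[
\operatorname{osc}_\lambda(d_\lambda)\le\int_{D(0,1)}|h|\,dm\le CK^{2p+1}.
\]
For large $K$ this is less than $L$, which contradicts \eqref{scale}.
\end{proof}

\begin{Lemma}\label{L4}
For every noise, every $\vartheta\in\R^p$, every $N>p$ and $t>0$,
\[
\Pro_\vartheta\{\Lambda_N>t\}\le C\exp\big(-c\,t^{1/(4p+4)}\big).
\]
\end{Lemma}

\begin{proof}
It suffices to prove that $\Pro\{\Lambda_N>CL^2\}\le Ce^{-cK}$ for all large $K$. If $N\le L^2$, this follows from $\Lambda_N\le S_N$, so let $N>L^2$. For a fixed noise path, $\Lambda_N$ is a supremum of continuous functions of $\vartheta$, and the nodes do not depend on $\vartheta$. By Fatou's lemma we may thus assume that no node is a root of $\chi$. We work on the intersection of the events of Lemmas \ref{L2} and \ref{L3}. By \eqref{CS}, it remains to show that $\|x\|\le1$ implies $|\tau(\alpha)|\le CL$.

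Fix a root $\lambda$ and write $d=d_\lambda$. Let $f$ be a smooth function which, outside $D(\lambda,d)$, is holomorphic and tends to $0$ at infinity. Green's formula gives, for every $t\in\R$,
\[
\sum_{k\notin J}f(z_k)=\frac1{2\pi}\int_{D(\lambda,d)}(\ln|\Psi|-t)\,\Delta f\,dm .
\]
By \eqref{scale}, this sum has modulus at most $Ld^2\sup|\Delta f|$. Let $0\le\phi\le1$ be a rescaled fixed cutoff function, equal to $1$ on $D(\lambda,d/2)$ and supported in $D(\lambda,d)$. Taking $f=\phi$ and $f=(1-\phi)/(z-y)$, we get
\[
\sum_{k\notin J}\phi(z_k)\le CL,\qquad\Big|\sum_{k\notin J}\frac{1-\phi(z_k)}{z_k-y}\Big|\le\frac{CL}d\quad\text{for }|y-\lambda|\le d/4 .
\]
Let $J'$ be the set of $k\notin J$ with $z_k\in\bigcup_\lambda D(\lambda,d_\lambda/2)$. The first bound gives $|J'|\le CL$. The two bounds together give
\begin{equation}\label{far}
\Big|\sum_{k\notin J\cup J'}\frac1{z_k-y}\Big|\le\frac{CL}{d_\lambda}\qquad\text{for }|y-\lambda|\le d_\lambda/4.
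\end{equation}
Indeed, this sum differs from the preceding one by terms with $|z_k-y|\ge d_\lambda/4$, whose numerators have total modulus at most $|J'|+\sum_{k\notin J}\phi(z_k)$.

Let $R_\lambda$ be the radii given by Lemma~\ref{L3}, and let $W=\bigcup_\lambda D(\lambda,R_\lambda)$. This set contains all poles of $g$, and $g(\infty)=0$. So for $k\notin J\cup J'$,
\[
g(z_k)=\frac1{2\pi i}\int_{\partial W}\frac{g(y)}{z_k-y}\,dy .
\]
The boundary $\partial W$ consists of arcs of the circles $|y-\lambda|=R_\lambda$. Summing over $k$, and using \eqref{far} and $|g(z_k)|\le1$ on $J'$, we obtain
\[
|\tau(\alpha)|\le|J'|+\sum_\lambda R_\lambda\cdot\frac{C_0d_\lambda}{R_\lambda}\cdot\frac{CL}{d_\lambda}\le CL .\qedhere
\]
\end{proof}

We turn to the bracket. The next identity comes from the change of basis used in a standard proof of the Christoffel--Darboux formula \cite[Section 2.2]{Sim}. Put
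\[
B_n=Y(\psi_n),\qquad\gamma_n=\sqrt{\Lambda_n/S_n}\le1,\qquad\I^{(k)}=\sum_{j<k}A^jbb^*A^{*j}.
\]

\begin{Lemma}\label{L5}
For $n\ge0$,
\begin{equation}\label{lyap}
V_{n+1}=AV_nA^*+S_nbb^*+AM_nb^*+bM_n^*A^*+B_nB_n^* .
\end{equation}
For $k\ge1$ and $N-k>p$,
\begin{equation}\label{lower}
V_N\succeq\prod_{n=N-k}^{N-1}(1-\gamma_n)\,\Big(S_{N-k}\,\I^{(k)}+A^kV_{N-k}A^{*k}\Big).
\end{equation}
Moreover, $\I^{(p)}\succeq c(1+\|\vartheta\|)^{-2}\,\mathrm{Id}$.
\end{Lemma}

\begin{proof}
The sum defining $V_{n+1}$ is the same in every real orthonormal basis of $\mathcal P_{n+1}$. Computing it in the basis \eqref{basis} and using \eqref{shift}, we get \eqref{lyap}. By \eqref{CS},
\[
2|\alpha^*AM_n|\,|b^*\alpha|\le\gamma_n\big(\alpha^*AV_nA^*\alpha+S_n(b^*\alpha)^2\big).
\]
Hence $V_{n+1}\succeq(1-\gamma_n)(AV_nA^*+S_nbb^*)$, and iteration gives \eqref{lower}.

Put $g_j=\alpha^*A^{j-1}b$. The relation $a=\chi g$ reads $\alpha_i=g_i-\sum_{l<i}\vartheta_lg_{i-l}$ for $i\le p$. Thus $\|\alpha\|^2\le(1+\sum_l|\vartheta_l|)^2\sum_{j\le p}g_j^2$, which is the last claim.
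\end{proof}

In the last lemma, $N$ tends to infinity along some sequence of integers, and the true parameter $\vartheta_N$ converges to $\vartheta$. All the processes are built from the same noise. We factor the characteristic polynomial of $\vartheta_N$ into two real monic polynomials which converge to $\chi_s$ and $\chi_u$, and we denote by $A_{s,N}$ the companion matrix of the first one.

\begin{Lemma}\label{L6}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\max_{n\le N}\|\psi_n(A_{s,N})\|=o(\sqrt N)$. In this case put $Q=0$.
\item[(b)] $\vartheta_N=\vartheta$ and $\max_{n\le N}\|\psi_n(A_s)\|=O(\sqrt N)$, and there is a matrix $Q$ such that $\beta_{N-j}\to0$ and $\psi_{N-j}(A_s)/\sqrt N\to Q$ for every fixed $j\ge1$.
\end{enumerate}
Then
\[
U_N\law F\,\Xi^{-1/2}\mathcal Z,\qquad\text{where }\ \Xi=\I_s+\sum_{j\ge0}A_s^jQ\tilde Y_0\tilde Y_0^*Q^*A_s^{*j}.
\]
If $p_s=0$, the limit is $0$.
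\end{Lemma}

\begin{proof}
For large $N$ the two factors are coprime, so the identities of Section~3.2 apply to them. The corresponding matrices converge, and $\|A_{s,N}^j\|$ decays geometrically in $j$, uniformly in $N$. We drop the index $N$ from these matrices, and write $M^s=F^*M$, $B^s=F^*B$ and $V^s=F^*VF$.

\emph{Step 1: $U_N$ is tight and $U^u_N\to0$ in probability.} By Lemma~\ref{L4}, $\Lambda_N$ is tight and $\gamma_{N-j}\to0$ in probability for each $j$. So \eqref{lower} gives, for every fixed $k$,
\[
U_N^*\I^{(k)}U_N\le(1+o_{\Pro}(1))\Lambda_N.
\]
The case $k=p$ shows that $U_N$ is tight. Any limit in law $U$ then satisfies $\sum_j(U^*A^jb)^2<\infty$ a.s., with $A$ taken at $\vartheta$. The function \eqref{g} attached to $U$ therefore has no pole in $|z|\ge1$. This means that $U\in\operatorname{ran}F$, and the claim follows. It also settles the case $p_s=0$.

\emph{Step 2: $V_N^s/N\to\Xi$ in $L^1$.} By \eqref{lyap},
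\begin{equation}\label{iter}
V_N^s=\sum_{j<N}A_s^jE_{N-1-j}A_s^{*j},\quad E_n=S_nb_sb_s^*+A_sM_n^sb_s^*+b_sM_n^{s*}A_s^*+B_n^sB_n^{s*}.
\end{equation}
By \eqref{stat}, $\max_{n\le N}\Es\|B_n^s\|^2=O(N)$, and $B^s_{N-j}/\sqrt N\to-Q\tilde Y_0$ in $L^2$ for fixed $j\ge1$. Since $\Es M_n^s=0$, \eqref{iter} gives $\Es V^s_N=O(N)$. Consequently $\max_{n\le N}\Es\|M_n^s\|^2=O(N)$. So $E_{N-1-j}/N$ is bounded in $L^1$ uniformly in $j$, and for fixed $j$ it converges in $L^1$ to $b_sb_s^*+Q\tilde Y_0\tilde Y_0^*Q^*$. Dominated convergence in \eqref{iter} proves the claim.

\emph{Step 3: $F^*V_NGU_N^u=o_{\Pro}(N)$.} Put $v_j=A^{*j}GU_N^u=GA_u^{*j}U_N^u$. For fixed $j$ this vector tends to $0$ in probability. We have $v_0^*V_Nv_0\le2N\Lambda_N+2U_N^{s*}V_N^sU_N^s$, so \eqref{lower} gives
\begin{equation}\label{vj}
v_j^*V_{N-j}v_j\le(1+o_{\Pro}(1))\,v_0^*V_Nv_0=O_{\Pro}(N).
\end{equation}
With $n=N-j-1$, identity \eqref{lyap} yields
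\[
F^*V_{n+1}v_j=A_sF^*V_nv_{j+1}+(S_nb_s+A_sM_n^s)\,b^*v_j+b_sM_n^*v_{j+1}+B_n^s\,B_n^*v_j .
\]
The second term on the right is $o_{\Pro}(N)$. By \eqref{CS} and \eqref{vj}, both $M_n^*v_{j+1}$ and $B_n^*v_j$ are $O_{\Pro}(\sqrt N)$. In case (a), $B^s_n=o_{\Pro}(\sqrt N)$, so the last term is $o_{\Pro}(N)$.

In case (b) the last term is also $o_{\Pro}(N)$, because $B_n^*v_j=o_{\Pro}(\sqrt N)$, as we now show. The polynomial $\chi_u$ has no zero in the open unit disc. It is therefore outer, and by Beurling's theorem its polynomial multiples are dense in the Hardy space $H^2$. Given $\epsilon>0$, choose a real polynomial $P$ such that the coefficients of $1-\chi_uP$ have Euclidean norm at most $\epsilon$, and let $l=\deg(\chi_uP)$. By \eqref{szego}, $\|\psi_{n-i}-\psi_{n-l}\|\to0$ for $0\le i\le l$. The polynomials $z^i\psi_{n-i}$ are orthonormal, so
\[
\|\psi_n-\chi_uP\psi_{n-l}\|\le\epsilon+o(1).
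\]
By \eqref{shift} applied to $Y^u$, we have $v_j^*Y(\chi_uP\psi_{n-l})=o_{\Pro}(1)$. Then \eqref{CS} gives
\[
|B_n^*v_j|\le(\epsilon+o(1))(v_j^*V_{n+1}v_j)^{1/2}+o_{\Pro}(1),
\]
and $\epsilon$ is arbitrary.

In both cases, $k$ iterations give $F^*V_Nv_0=A_s^kF^*V_{N-k}v_k+o_{\Pro}(N)$. By \eqref{vj},
\[
\|F^*V_{N-k}v_k\|\le(1+o_{\Pro}(1))\,\|V_N^s\|^{1/2}(v_0^*V_Nv_0)^{1/2}.
\]
The product of the last two factors is $O_{\Pro}(N)$ and does not depend on $k$. Letting $N\to\infty$ and then $k\to\infty$ proves the claim.

\emph{Step 4: the limit law.} Since $V_NU_N=\sqrt NM_N$, Steps 2 and 3 give
\[
U_N^s=(V_N^s/N)^{-1}M_N^s/\sqrt N+o_{\Pro}(1).
\]
It remains to show that $(M_N^s/\sqrt N,\Xi)\law(\Xi^{1/2}\mathcal Z,\Xi)$, which follows from the usual exponential martingale argument. Fix $u\in\R^{p_s}$ and write $u^*M^s_N/\sqrt N=\sum_{n\le N}d_{N,n}\varepsilon_n$. Here $d_{N,n}$ is $\mathcal F_{n-1}$-measurable, and $\sum_nd_{N,n}^2\to w:=u^*\Xi u$ in probability. Fix $R>0$, and replace $d_{N,n}$ by $0$ whenever $\sum_{j\le n}d_{N,j}^2>R$. Then
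\[
\mathcal E_{N,n}=\exp\sum_{j\le n}\big(i\,d_{N,j}\varepsilon_j+d_{N,j}^2/2\big)
\]
is a martingale in $n$, bounded by $e^{R/2}$, and $\mathcal E_{N,n}\to1$ for fixed $n$. Hence $\Es W\mathcal E_{N,N}\to\Es W$ for bounded $\mathcal F_n$-measurable $W$, and by density for bounded $\mathcal F_\infty$-measurable $W$.

By Step 2, $\Xi$ is $\mathcal F_\infty$-measurable up to null sets. Take $W=f(\Xi)e^{-w/2}\mathbf 1_{\{w<R\}}$ with $f$ bounded. The probability that $w<R$ and that a replacement occurs tends to $0$. Letting $R\to\infty$, we obtain
\[
\Es f(\Xi)\exp(iu^*M_N^s/\sqrt N)\to\Es f(\Xi)e^{-w/2}.\qedhere
\]
\end{proof}

\section{Proofs}\label{proofs}
\subsection{Proof of Theorem \ref{T1}}

Lemma~\ref{L5} with $k=p$ gives
\begin{equation}\label{master}
\|U_N\|^2\le C(1+\|\vartheta\|)^2\,\frac{N\Lambda_N}{S_{N-p}\prod_{n=N-p}^{N-1}(1-\gamma_n)} .
\end{equation}
Let $\mathcal G_N$ be the event that $S_{N-p}\ge N/4$ and that $\Lambda_n\le N/16$ for $N-p\le n<N$. By Lemma~\ref{L4} and the chi-square tail bound, $\Pro(\mathcal G_N^c)\le C\exp(-cN^{1/(4p+4)})$. On $\mathcal G_N$ we have $\|U_N\|^2\le C(1+\|\vartheta\|)^2\Lambda_N$, so Lemma~\ref{L4} gives \eqref{dev}. Strong consistency follows from the Borel--Cantelli lemma with $t=(\ln N)^{2p+3}$.

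Lemma~\ref{L4} also bounds $\Es\|U_N\|^q\mathbf 1_{\mathcal G_N}$ in terms of $p$, $q$ and $\mathbb K$. By the Cauchy--Schwarz inequality, the contribution of $\mathcal G_N^c$ tends to $0$ provided that $\sup_{\mathbb K}\Es\|U_N\|^{2q}$ grows at most polynomially for large $N$. In proving this, we allow constants to depend on the noise, on $q$ and on $\mathbb K$.

The residual sum of squares $\mathcal R_n=S_n-\Lambda_n$ is nondecreasing, and $1-\gamma_n\ge\mathcal R_n/(2S_n)$. For a fixed $m>p$ and $N\ge m+p$, \eqref{master} thus gives
\[
\|U_N\|^2\le CN(S_N/\mathcal R_m)^{p+1}.
\]
It suffices to show that $\mathcal R_m$ has a bounded negative moment of any prescribed order when $m$ is large. Let $\mathsf X$ be the matrix with rows $(X_j,\dots,X_{j-p})$, $p<j\le m$. Since $\Gamma_m\preceq m\,\mathrm{Id}$,
\[
\mathcal R_m\ge\frac1m\min_{\|v\|=1}\|\mathsf Xv\|^2 .
\]
For each unit vector $v\in\R^{p+1}$, the linear map $X^{(m)}\mapsto\mathsf Xv$ is onto $\R^{m-p}$. By compactness, $\mathsf Xv$ has a density which is bounded uniformly in $v$ and in $\vartheta\in\mathbb K$. Using a $t^2$-net of the unit sphere, we get for $0<t<1$
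\[
\Pro\Big\{\min_{\|v\|=1}\|\mathsf Xv\|\le t\Big\}\le\Pro\{\|\mathsf X\|>1/t\}+C_mt^{-2p}t^{m-p}\le C_m't^{m-3p}.
\]
This gives the required negative moments.\qed

\subsection{Proof of Theorem \ref{T2}}

If \eqref{cond} holds, Lemma~\ref{L6}(a) with $\vartheta_N=\vartheta$ gives \eqref{clt}. The moments converge because Theorem~\ref{T1} provides uniform integrability.

Conversely, suppose that \eqref{clt} holds and that \eqref{cond} fails. Then $p_s\ge1$ and $U_N^s\law\mathcal N(0,\I_s^{-1})$. We distinguish two cases. Constants may now depend on $\vartheta$ and on the noise.

\emph{Case 1: $\|\psi_n(A_s)\|/\sqrt n$ is unbounded.} Pass to a subsequence on which this ratio tends to infinity and $\psi_n(A_s)/\|\psi_n(A_s)\|\to Q\ne0$. Let $N=n+p$ and $P_i=z^i\chi_u\psi_n$ for $0\le i<p_s$. These polynomials lie in $\mathcal P_N$ and have bounded norms, so $U_N^*Y(P_i)=O_{\Pro}(\sqrt N)$ by \eqref{CS} and Lemma~\ref{L4}. On the other hand, \eqref{stat} and \eqref{shift} for $Y^u$ give
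\[
U_N^*Y(P_i)=-U_N^{s*}\psi_n(A_s)\chi_u(A_s)A_s^i\tilde Y_0+O_{\Pro}(1).
\]
Therefore $U_N^{s*}Q\chi_u(A_s)A_s^i\tilde Y_0\to0$ in probability for each $i<p_s$.

The Gaussian vector $\tilde Y_0$ is nondegenerate. Indeed, the variance of $u^*\tilde Y_0$ is the integral of $|u^*(z-A_s)^{-1}b_s|^2$ against the spectral measure, whose support is infinite. The polynomial $y\mapsto\det(y,A_sy,\dots,A_s^{p_s-1}y)$ does not vanish at $b_s$. So the vectors $A_s^i\tilde Y_0$ form a basis a.s. As $\chi_u(A_s)$ is invertible, $Q^*U_N^s\to0$ in probability. This contradicts the nondegeneracy of $\mathcal N(0,\I_s^{-1})$.

\emph{Case 2: $\|\psi_n(A_s)\|/\sqrt n$ is bounded and does not tend to $0$.} Put $\mathcal K_n=\sum_{j\le n}\varphi_j(A_s)\varphi_j(A_s)^*$. By \eqref{basis},
\[
\mathcal K_n=A_s\mathcal K_{n-1}A_s^*+\psi_n(A_s)\psi_n(A_s)^*\preceq A_s\mathcal K_nA_s^*+\psi_n(A_s)\psi_n(A_s)^*.
\]
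The equality, and iteration of the inequality, give
\[
\|\psi_n(A_s)\|^2\le\operatorname{tr}\mathcal K_n\le C\|\psi_n(A_s)\|^2.
\]
Since $\operatorname{tr}\mathcal K_n$ is nondecreasing, there are infinitely many $m$ with
\[
cm\le\|\psi_n(A_s)\|^2\le\operatorname{tr}\mathcal K_n\le Cm\qquad\text{for }m\le n\le2m .
\]
The first relation in \eqref{szego} gives $|\beta_n|\,\|\psi_n(A_s)\|\le\|\varphi_n(A_s)\|+C\|\varphi_{n-1}(A_s)\|$. Squaring and summing, we get $\sum_{m<n\le2m}\beta_n^2\le C$. Hence $(m,2m]$ contains a block of $\lfloor\sqrt m\rfloor$ consecutive integers on which $\sum\beta_n^2\le C/\sqrt m$. Let $N$ be the last integer of this block.

For fixed $j$ we then have $\beta_{N-j}\to0$, and the second relation in \eqref{szego} gives $\psi_{N-j}(A_s)-\psi_N(A_s)=o(\sqrt N)$. Along a subsequence, Lemma~\ref{L6}(b) thus applies with some $Q\ne0$. The limit law of $U^s_N$ has covariance $\Es\,\Xi^{-1}$. But $\Xi\succeq\I_s$, and $\Xi\ne\I_s$ a.s. because $\tilde Y_0$ is nondegenerate. So $\Es\,\Xi^{-1}\ne\I_s^{-1}$, a contradiction.\qed

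\subsection{Proof of Theorem \ref{T3}}

A regular noise has $0<\inf_n\sigma_n\le\sigma_n\le1$, so it is enough to assume $\ln\sigma_n=o(\ln n)$. On the unit circle, $\ln|\psi_n|$ has mean $-\ln\sigma_{n+1}$. Its negative part is at most $|\psi_n|^{-2}/2$, which has mean $1/2$. The Poisson formula gives
\[
\ln|\psi_n(z)|\le\frac{1+|z|}{1-|z|}\Big(\frac12-\ln\sigma_{n+1}\Big),\qquad|z|<1 .
\]
Let $\vartheta_N\to\vartheta$. Cauchy's formula, on a circle of radius less than $1$ which surrounds the stable roots of $\vartheta$, yields $\max_{n\le N}\|\psi_n(A_{s,N})\|\le N^{o(1)}$. So \eqref{cond} holds and Lemma~\ref{L6}(a) applies. Together with the moment bound of Theorem~\ref{T1}, this gives
\[
\Es_{\vartheta_N}f(U_N)\to\Es f(\Sigma(\vartheta)^{1/2}\mathcal Z)\qquad\text{whenever }\vartheta_N\to\vartheta .
\]
Convergence along every convergent sequence of parameters implies that the limit is continuous in $\vartheta$ and that the convergence is uniform on compact sets.\qed

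\subsection{Proof of (\ref{horo}) and (\ref{three})}\label{example}

Let $\beta_n=\sqrt{\nu/(n+\nu)}$. The ratio $q_n=\varphi_n/\psi_n$ is a finite Blaschke product, so $|q_n|\le1$ in the unit disc. By \eqref{szego},
\[
q_n+\beta_n=zq_{n-1}(1+\beta_nq_n),\qquad\frac{\psi_n}{\psi_{n-1}}=\frac{\sqrt{1-\beta_n^2}}{1+\beta_nq_n}.
\]
The following estimates are uniform on compact subsets of the disc. From $|q_n|\le|z||q_{n-1}|+2\beta_n$ we get $q_n=O(n^{-1/2})$. Then $\tilde q_n=q_n+\beta_n/(1-z)$ satisfies $\tilde q_n=z\tilde q_{n-1}+O(n^{-3/2})$, so $\tilde q_n=O(n^{-3/2})$. It follows that
\[
\frac{\psi_n(z)}{\psi_{n-1}(z)}=1+\frac\nu{2n}\,\frac{1+z}{1-z}+O(n^{-2}),\qquad|\psi_n(z)|^2\asymp n^{\nu(1-|z|^2)/|1-z|^2}.
\]
Thus \eqref{cond} implies \eqref{horo}. Conversely, \eqref{horo} persists in a neighbourhood of each stable root, and Cauchy's estimates give \eqref{cond}.

Now let $p=\nu=1$. For $|\vartheta|<1$, condition \eqref{horo} means $\vartheta<0$. At $\vartheta=0$ we have $\psi_n(0)=\sqrt{n+1}$ and $\tilde Y_0=\xi_0$, so Lemma~\ref{L6}(b) applies with $Q=1$ and $\Xi=1+\xi_0^2$. For $0<\vartheta<1$ we have $\psi_n(\vartheta)/\sqrt n\to+\infty$, and the argument of Case~1 gives $U_N\to0$ in probability.\qed

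\begin{rem}
If all roots are stable, the law of the iterated logarithm of \cite{Sol} also holds under \eqref{cond} alone, and hence for every regular noise. By Lemma~\ref{L4}, \eqref{stat} and the Borel--Cantelli lemma, $\Lambda_n=o(n)$ and $B_n=o(\sqrt n)$ a.s. Since $\|M_n\|^2\le\Lambda_n\|V_n\|$, identity \eqref{iter} gives first $V_N=O(N)$ and then $V_N/N\to\I_s$ a.s. The martingale $u^*M_N$ has conditionally Gaussian increments, so it can be represented as a Brownian motion at the times $u^*V_Nu\sim Nu^*\I_su$. Therefore, for every $u\in\R^p$,
\[
\limsup_{N\to\infty}\frac{u^*U_N}{\sqrt{2\ln\ln N}}=\big(u^*\Sigma(\vartheta)u\big)^{1/2}\quad\text{a.s.}
\]
\end{rem}

\begin{thebibliography}{99}
\bibitem{And} T.~W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30 (1959), 676--687.
\bibitem{Blu} K.~S. Blumensaat. Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531, 2026.
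\bibitem{Bou} M. Boutahar. General autoregressive models with long-memory noise. \emph{Stat. Inference Stoch. Process.} 5 (2002), 321--333.
\bibitem{BCK} A. Brouste, C. Cai and M. Kleptsyna. Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise. \emph{Math. Methods Statist.} 23 (2014), 103--115. arXiv:1304.5929.
\bibitem{CW} N.~H. Chan and C.~Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16 (1988), 367--401.
\bibitem{CM} C.~H. Chong and F. Mies. Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229, 2025.
\bibitem{Coh} M.~B. Cohen, Y.~T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099, 2014.
\bibitem{JNT} W.~B. Jones, O. Nj{\aa}stad and W.~J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. \emph{Bull. London Math. Soc.} 21 (1989), 113--152.
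\bibitem{LW82} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10 (1982), 154--166.
\bibitem{LW83} T.~L. Lai and C.~Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} 13 (1983), 1--23.
\bibitem{MW} H.~B. Mann and A. Wald. On the statistical treatment of linear stochastic difference equations. \emph{Econometrica} 11 (1943), 173--220.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013), no.~82.
\bibitem{Sim} B. Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.
\bibitem{SSW} C.~A. Sims, J.~H. Stock and M.~W. Watson. Inference in linear time series models with some unit roots. \emph{Econometrica} 58 (1990), 113--144.
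\bibitem{Sol} M. Soltane. Asymptotic efficiency in the autoregressive process driven by a stationary Gaussian noise. arXiv:1810.08805, 2018.
\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987, 2025.
\end{thebibliography}

\end{document}
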